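# Sharp Sample Thresholds for Learning Factorial Models from Unlabeled Combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factorial mixture model or factorial hidden Markov model, the mean of an observation is a sum of $K$ vectors, one from each of $K$ emission matrices with $M$ columns. Sübakan, Traa, Smaragdis and Stein learn these matrices from all $M^K$ sums under an incoherence assumption, and ask whether fewer sums suffice. For every fixed $K\ge3$ and $M\to\infty$, we determine how many uniformly random, unlabeled, noise-free sums are needed, assuming only a rank condition. Learning begins at $\lambda_KM$ sums, where $\lambda_K<K$ is $K$ times the random $K$-XORSAT threshold. Below this point only $o(M)$ columns are determined, even if the assignments are revealed. Above it, we compute the exact fraction of columns that the unlabeled data determine, and approach that fraction in polynomial time. The whole model is recovered in polynomial time at the moment when every column has been used twice. One observation earlier, it is not identifiable.

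## 1 Introduction

A factorial model explains an observation by $K$ hidden causes, each with $M$ states [2]. The causes act additively, so the $M^K$ possible means are generated by only $KM$ vectors.

Sübakan et al. [1] propose to find all $M^K$ means by clustering and then to extract the generating vectors from their correlations. They close with a problem. The assignment vectors span a space of dimension only $MK-(K-1)$, so far fewer means might be enough. The obstacle is that the means carry no labels: we are not told which states produced them.

This paper solves that problem for randomly drawn means. We make three contributions.

First, we locate the point $\lambda_KM$ at which learning becomes possible, and show that it is the same with and without labels. It lies below $MK-(K-1)$.

Second, we find the fraction $\rho(\lambda)$ of the columns that $\lambda M$ unlabeled means determine, and recover almost all of these columns exactly in polynomial time. For $K=3$, the fraction jumps from $0$ to about $0.43$ at $\lambda_3\approx2.754$, and is about $0.56$ at $\lambda=3$.

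Third, we recover the entire model in polynomial time at the first moment when it is identifiable. This takes about $M(\log M+\log\log M)$ means.

None of these results needs incoherence, a shared component, or a bound on a condition number. The algorithms use only the linear dependencies among the observations.

### 1.1 Notation

We write $[N]=\{1,\dots,N\}$, $e_i$ for an indicator vector, $A(:,j)$ for a column, $A_E$ for the columns indexed by $E$, and $A^+$ for the pseudoinverse. The *weight* $|y|$ of a vector is its number of nonzero entries. Throughout, $K\ge3$ is fixed, and w.h.p. means with probability tending to one as $M\to\infty$. Constants $C$ may depend on $K$ and $\lambda$ and may change between uses. Arithmetic is exact.

### 1.2 Definitions and Background

**Factorial model:** There are $KM$ *components*, divided into $K$ *blocks* of size $M$. The emission matrix $O=[O^1,\dots,O^K]\in\mathbb R^{L\times KM}$ has a column $\mu_a$ for each component $a$. Each observation $t\in[T]$ uses one component from each block, chosen independently and uniformly. The assignment matrix $R\in\{0,1\}^{KM\times T}$ records these choices, and the learner sees only
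$$X=[x_1,\dots,x_T]=OR.$$
Thus $X$ is a random sample of the columns of the matrix $X^c$ of all $M^K$ combinations, which is the input to the algorithm of [1]. We let $\tau$ be the first time at which every component has been used twice. By [18], $\tau/M-\log M-\log\log M$ is bounded in probability.

**Shifts:** A *shift* adds a vector $\Delta_k$ to every column of $O^k$, where $\sum_k\Delta_k=0$. Shifts do not change $X$; this is the ambiguity found in [1]. The goal is to learn $O$ up to a shift and up to permutations of the blocks and within the blocks.

**Nondegeneracy:** We call $O$ *nondegenerate* if $Oz\ne0$ for every nonzero $z$ that sums to zero on each block. Equivalently, the columns of $X^c$ span an affine space of the largest possible dimension, $K(M-1)$. The shared component model of [1] is nondegenerate whenever its emission matrix has full column rank.

Every block sum of $Rv$ equals $\sum_tv_t$. So for nondegenerate $O$, we have $Rv=0$ if and only if $Xv=0$ and $\sum_tv_t=0$. The learner can therefore compute
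$$V:=\text{row space of }R,$$
as the span of the rows of $X$ and the all-ones vector.

**Background:** The idea of searching the row space of the data for sparse rows is due to Spielman, Wang and Wright [3]. For sufficiently sparse coefficients with independent entries, their method learns $n$ columns from $O(n\log n)$ samples [4, 5]. These results do not cover one-hot blocks, and give neither sharp thresholds nor recovery from linearly many samples. Correlation methods [1, 6] need incoherence, and the method of [9] starts from the pairwise overlaps of the assignments. For general binary factors, the algorithm of [7] is exponential in the rank, and that of [8] needs quadratically many samples.

For $K=2$, the matrix $R$ is the incidence matrix of a graph, and recovery from $V$ is governed by Whitney's theorem [10]. Connelly, Gortler and Theran [11] combine this theory with lattice reduction to recover points on a line from unlabeled distances. Their work is the closest in spirit to ours. Section 3 supplies a substitute for Whitney's theorem for random hypergraphs.

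The constant $\lambda_K/K$ is the XORSAT threshold [12, 13], and ranks of sparse random matrices are studied in [14, 15]. In those works the matrix is given, whereas we must reconstruct it. We use the rank formula of [15] and Lück's approximation argument [16]. Our treatment of components of degree two is in the spirit of Achlioptas and Molloy [17].

## 2 Identifiability

We first show what the data cannot determine. Unless stated otherwise, $T=\lfloor\lambda M\rfloor$ with $\lambda$ fixed.

For $\xi>0$, let $N$ be Poisson with mean $\xi$, and put
$$q=1-e^{-\xi},\qquad \beta=\frac{\xi}{e^\xi-1},\qquad \theta=(K-1)\beta,\qquad \Lambda(\xi)=\frac{\xi}{q^{K-1}}.$$
The function $\mathbb E[N\mid N\ge2]=\xi/(1-\beta)$ increases from $2$ to $\infty$. Let $\xi_K>2$ be the point where it equals $K$. Since $\beta(\xi+\beta)=\big((\xi/2)/\sinh(\xi/2)\big)^2<1$, every $\xi\ge\xi_K$ satisfies
$$\theta\le\frac{\beta(\xi+\beta-1)}{1-\beta}<1.\tag{1}$$
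As $(\log\Lambda)'=(1-\theta)/\xi$, the function $\Lambda$ increases on $[\xi_K,\infty)$.

**Definition 1.** Set $\lambda_K=\Lambda(\xi_K)$. For $\lambda>\lambda_K$, let $\xi>\xi_K$ solve $\Lambda(\xi)=\lambda$, and set
$$\rho(\lambda)=\Pr(N\ge3)+\Pr(N=2)(1-\beta)^{2K-2}.$$

Note that $\Pr(N\ge3)>0.3$, and that $\rho(\lambda)\to1$ as $\lambda\to\infty$.

The *incidence graph* joins each observation to its $K$ components. It converges locally in probability to the branching tree in which observations have degree $K$ and components have Poisson$(\lambda)$ offspring.

**Lemma 1.** *In probability, $\dim\ker R/M\to\nu(\lambda)$, where $\nu=0$ for $\lambda\le\lambda_K$ and $\nu=\xi q-Kq(1-\beta)$ for $\lambda>\lambda_K$. The probability $h_T$ that column $T$ of $R$ is spanned by the earlier columns tends to $0$ for $\lambda<\lambda_K$, and to $q^K$ for $\lambda>\lambda_K$.*

**Proof:** Consider the model without blocks: a random $0/1$ matrix with $KM$ rows of Poisson$(\lambda)$ weights and columns of weight $K$. By [15, Theorem 1.1 and Example 1.5], its rank over any field, divided by $M$, converges in probability to $\lambda-\max_{[0,1]}\psi$, where
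$$\psi(x)=Ke^{-\lambda x^{K-1}}-K+K\lambda x^{K-1}-(K-1)\lambda x^K.$$

That model has the same local limit as ours, and we transfer the formula as in [16]. In both matrices, delete the rows of weight above $d$. This changes the normalized rank by an amount that vanishes as $d\to\infty$. The two Gram matrices now have norm at most $Kd$. Their spectral moments are local statistics, so their spectral distributions have the same limit.

The nonzero eigenvalues of an integer Gram matrix have product at least one. Hence the fraction of eigenvalues in $(0,s)$ is at most $\log(Kd)/\log(1/s)$. The fractions of zero eigenvalues therefore have the same limit too, and $\nu=\max\psi$.

We have $\psi(0)=0$ and
$$\psi'(x)=K(K-1)\lambda x^{K-2}\big(1-e^{-\lambda x^{K-1}}-x\big),$$
so $\psi'(1)<0$. The positive critical points are the values $x=q$ with $\Lambda(\xi)=\lambda$. At such a point $\psi=\xi q-Kq(1-\beta)$, which is positive exactly when $\xi>\xi_K$. This gives the formula for $\nu$.

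Finally, $h_t$ is nondecreasing by exchangeability, and $\sum_{t\le T}h_t=\mathbb E\dim\ker R$. Thus $h_T\to\nu'(\lambda)$ for $\lambda\ne\lambda_K$. Above the threshold, $\nu'=\partial_\lambda\psi(q)=q^K$. $\square$

At $\lambda=K$ we have $\psi(1)>0$, so $\lambda_K<K$.

**Definition 2.** *Peeling* repeatedly deletes a component that occurs in at most one remaining observation, together with that observation if there is one. What remains of the incidence graph is the *core* $G$. Its matrix is $R_G$, and the row space of $R_G$ is $V_G$. From now on, degrees $d_a$ are taken in $G$.

A core component is *light* if its degree is two, and *heavy* otherwise. A *bundle* is the set of observations in a connected piece of $G$ after the heavy components are removed. A light component is *isolated* if it shares no core observation with another light component.

Every vector of $\ker R$ vanishes on the peeled observations. Therefore
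$$V=V_G\oplus\operatorname{span}\{e_t:t\text{ is peeled}\}.\tag{2}$$

**Lemma 2.** *Let $\lambda>\lambda_K$. W.h.p. the core has $(\xi q+o(1))M$ observations, and each block has $(\Pr(N=d)+o(1))M$ components of degree $d$, for each fixed $d\ge2$. The core converges locally in probability to the branching tree with these degrees. The left null space of $R_G$ has dimension $o(M)$.*

**Proof:** Survival through $r$ parallel rounds of peeling is a local property. The fraction of surviving observations tends to $q_r^K$, where $q_0=1$ and $q_{r+1}=1-\exp(-\lambda q_r^{K-1})$. This sequence decreases to $q$.

On the other hand, the core contains every observation whose column is spanned by the other columns. The expected fraction of these is $h_T\to q^K$. So the expected number of survivors outside the core is at most $(q_r^K-q^K+o(1))T$.

Letting $r\to\infty$ shows that the local statistics of $G$ converge to those of the peeled limit tree. In that tree, the observations at a component survive from their far side independently with probability $q^{K-1}$. Their number is Poisson$(\xi)$, which gives the stated degrees.

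In particular, $R_G$ has $(Kq(1-\beta)+o(1))M$ rows and $(\xi q+o(1))M$ columns. By Lemma 1, the difference is $\dim\ker R_G+o(M)$. This proves the last claim. $\square$

In the limit tree, a component reached along an edge is light with probability $2\Pr(N=2)/(\xi q)=\beta$. Consequently, each block has $(\rho(\lambda)+o(1))M$ components that are heavy or isolated. Also, bundles grow with mean offspring $\theta$, so by (1) they are almost surely finite in the limit.

**Theorem 1.** *Fix $\varepsilon>0$. The following hold for every nondegenerate $O$, the first two w.h.p.*

*(a) If $\lambda<\lambda_K$, there is a nondegenerate $O'$ with $O'R=OR$ such that no translate of a block of $O'$ shares $\varepsilon M$ columns with a block of $O$.*

*(b) If $\lambda>\lambda_K$, each block $k$ has at least $(1-\rho(\lambda)-\varepsilon)M$ components $a$ that are ambiguous in the following sense. There are a nondegenerate $O'$ and an assignment matrix $R'$ with $O'R'=OR$, such that $O'$ agrees with $O$ on all heavy components but $\mu_a$ is not a column of its $k$-th block.*

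*(c) For every $T<\tau$, there are a nondegenerate $O'$ and an assignment matrix $R'$ with $O'R'=OR$, where $O'$ is not obtained from $O$ by shifts and permutations.*

In (b), agreement on the heavy components removes the freedom to shift.

**Proof:** (a) For components of one block, write $a\sim b$ if $e_a-e_b$ is in the range of $R$. We claim that w.h.p. all equivalence classes are smaller than $\varepsilon M$.

Classes only grow with $T$, so we may take a Poisson$(\lambda'M)$ number of observations, where $\lambda<\lambda'<\lambda_K$. The $M^K$ combinations are then present independently. Let $\mathcal E_k$ be the event that block $k$ has a class of size at least $\varepsilon M$. These events are increasing and equally likely. By Harris's inequality, all of them occur with probability at least $\Pr(\mathcal E_1)^K$.

When they do, two further observations both draw all their components from the large classes with probability at least $\varepsilon^{2K}$. The second is then spanned by its predecessors. Lemma 1 gives $\varepsilon^{2K}\Pr(\mathcal E_1)^K\to0$, proving the claim.

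Choose $u$ with $u^\top R=0$ that takes different values on different classes of each block. Put $O'=O+\gamma vu^\top$ for some $v\ne0$. For all but finitely many $\gamma$, this matrix is nondegenerate, and for $a\not\sim b$ in one block, $\mu'_a-\mu'_b$ is not a difference of columns of $O$. This proves (a).

(b) We take $\mu'_a=\mu_a+Oz_a$. Each $z_a$ will sum to zero on every block, vanish on the block of $a$, and be supported on components that follow $a$ in a fixed order. Then $O'=OQ$, where $Q$ is unitriangular and preserves block sums, so $O'$ is nondegenerate. By nondegeneracy of $O$, if $z_a\ne0$ then $\mu_a$ is missing from the corresponding block of $O'$.

Order the components by peeling time, with the core last. Suppose $a$ was peeled with an observation whose other components are $a_j$. In that observation, replace each $a_j$ by a different heavy component $b_j$ of the same block, and set $z_a=\sum_j(e_{a_j}-e_{b_j})$. If $a$ was peeled alone, it is now unused. In that case set $z_a=e_b-e_{b'}$ for two heavy components of another block. With $z=0$ on the core, the data are unchanged. So every peeled component is ambiguous.

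Now let $a$ be light and not isolated. Then $a$ lies in core observations $s,t$, and another light component $b$ lies in $t,r$. By Lemma 2, for all but $o(M)$ such $a$, the observations $s$ and $r$ use different components $c$ and $c'$ in some third block. After the changes above, exchange $c$ and $c'$ between $s$ and $r$, and set $z_a=-z_b=e_c-e_{c'}$. Place $a,b$ first among the core components. The data are again unchanged, so $a$ is ambiguous. Counting these components proves (b).

(c) Some component $a$ is used at most once. Let $c$ be another component of its observation, or any component of another block if $a$ is unused. Choose $c'\ne c$ in the block of $c$. Replace $c$ by $c'$ in that observation, if there is one, and set $z_a=e_c-e_{c'}$. Change nothing else.

The data are unchanged. For $b\ne a$ in the block of $a$, nondegeneracy shows that $\mu'_a-\mu'_b$ is not a difference within any block of $O$. $\square$

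## 3 Learning

We now show that the limits in Theorem 1 are attained. Through Section 3.2, $\lambda>\lambda_K$. The plan is to show that the sparse vectors of $V$ are essentially the rows of $R_G$, and then to sort those rows into blocks by linear algebra.

### 3.1 The sparse vectors of the row space

Let $\Gamma$ be the space of vectors on the core components that take a constant value $g_k$ on block $k$, with $\sum_kg_k=0$. These vectors annihilate $R_G$. For a set $Z$ of core observations, let
$$\mathcal U_Z=\{u:\ u^\top R_G\text{ vanishes outside }Z\}.$$

**Lemma 3.** *For every $\eta\in(0,1)$ there is $\delta>0$ such that the following holds w.h.p. For every $Z$ with $|Z|\le\delta M$, there is a set $A_Z$ of at most $\eta M$ components with $\mathcal U_Z\subseteq\Gamma+\mathbb R^{A_Z}$.*

**Proof:** By Lemma 2, we can choose $\lambda'\in(\lambda_K,\lambda)$ so that the core of the first $\lfloor\lambda'M\rfloor$ observations w.h.p. contains all but $\eta M/2$ components of $G$. Let $A'$ be its set of components, and call its observations *old*.

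Call a later observation *new* if all its components lie in $A'$. New observations belong to $G$, and w.h.p. there are $n\ge cM$ of them for a constant $c>0$. Condition on the first batch and on the indices of the new observations. Their components are then independent and uniform in the blocks of $A'$.

Call $u\in\mathbb R^{A'}$ *far* if it differs from every member of $\Gamma$ in more than $\eta M/2$ places of $A'$. Put $\kappa=\eta/(2K)$. We claim that a new column annihilates a fixed far vector with probability at most $1-\kappa$.

Otherwise, a sum of $K$ independent variables is zero with probability above $1-\kappa$. Each variable then has an atom $g_k$ of mass above $1-\kappa$. Since $(K+1)\kappa<1$, these atoms sum to zero. So $u$ differs from a member of $\Gamma$ in at most $K\kappa M=\eta M/2$ places, a contradiction.

Fix a set $S$ of old observations and sets $S',J$ of new ones, with $|S|,|S'|\le\delta M$ and $|J|\le2\delta M$. Let $W(S,J)\subseteq\mathbb R^{A'}$ be the annihilator of the old columns outside $S$ and the new columns in $J$. Call the triple *bad* if $W(S,J)$ contains a far vector and annihilates every new column outside $S'$.

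After revealing the columns in $J$, we can fix one far vector of $W(S,J)$, if there is any. So the triple is bad with probability at most $(1-\kappa)^{n-3\delta M}$. There are $\exp(O(\delta\log(1/\delta))M)$ triples. For small $\delta$, w.h.p. none is bad.

Suppose some $u\in\mathcal U_Z$ restricts to a far vector. Let $S,S'$ be the old and new parts of $Z$. Lemma 2 gives $\dim W(S,\emptyset)\le2\delta M$. Hence at most $2\delta M$ of the new columns outside $S'$ impose on this space the same constraints as all of them. Taking these as $J$ gives a bad triple.

Thus $\mathcal U_Z$ is covered by the finitely many subspaces $\Gamma+\mathbb R^A$ with $|A|\le\eta M$. Being a real vector space, it lies in one of them. $\square$

The next step reduces a small linear support to boundedly many heavy components. The usage counts within a block are multinomial, so Chebyshev's inequality gives, w.h.p.,
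$$\sum_{x\in G}2^{d_x}\le CM.\tag{3}$$
In particular, any $\eta M$ components have total degree at most $C\sqrt\eta\,M$.

**Definition 3.** Fix an integer $w\ge3$. A vertex of $G$ is *regular* if no connected subgraph with at most $3w$ heavy components contains both that vertex and a cycle. For a vector $u$ on the core components, $F(u)$ is the subgraph formed by all edges at the components in its support.

If an observation is regular, then so are the other observations of its bundle and all components adjacent to that bundle. The leaves of $F(u)$ are observations, and $u^\top R_G$ is nonzero at each leaf.

**Lemma 4.** *W.h.p.:*

*(a) If $|u^\top R_G|\le w$, then $u=g+u'$, where $g\in\Gamma$ and the support of $u'$ contains at most $3|u^\top R_G|$ heavy components.*

*(b) At most $\log\log M$ vertices are not regular.*

**Proof:** Condition on the peeled observations and on the vertices and degrees of $G$. Assume that the counts in Lemma 2 and (3) hold, and let $m$ be the number of core observations. Rearranging the core does not affect peeling. So in each block, the $m$ half-edges at components are matched to the $m$ observations uniformly, and the blocks are independent.

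Fix a small $\eta_0>0$ and put $m_0=m-\eta_0M$. Any prescribed $i\le\eta_0M$ edges are present with probability at most $m_0^{-i}$.

A *link* is a path, possibly closed, with no heavy component in its interior. Let $n_2$ be the largest number of light components in a block. When we trace a possible link, there are at most $(K-1)m$ ways to pass through an observation, and at most $2n_2$ ways to pass through a light component. By (1), for small $\eta_0$,
$$2n_2(K-1)m/m_0^2\le\theta_0<1$$
for a constant $\theta_0$. Summing a geometric series, the total of $m_0^{-\text{length}}$ over all possible links between two given half-edges is at most $C/M$. The same count shows that w.h.p. no link has length $\log^2M$ or more.

A *$(j,\ell)$-configuration* is a set of $j$ vertices with $\ell$ edge-disjoint links whose ends lie in the set, using at most $\eta_0M$ edges. By (3), we can choose the vertices and the terminal half-edges in at most $(CM)^j/j!$ ways. We can pair these half-edges in at most $(2\ell)^\ell$ ways. So the expected number of configurations is at most
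$$(CM/j)^j\,(C\ell/M)^\ell.\tag{4}$$

For $\ell=\lceil5j/4\rceil$, this is at most $(C(j/M)^{1/4})^j$. The sum over $1\le j\le\eta_0M$ is $o(1)$ if $\eta_0$ is small. Hence w.h.p. every configuration with $j\ge1$ has $\ell<5j/4$.

For (a), Lemma 3 and (3) give $u=g+u'$, where $F(u')$ has at most $\eta_0M$ edges. Suppose $F(u')$ has $j_1$ leaves and $j_3$ vertices of degree at least three. Every heavy component in the support counts toward $j_3$, so we may assume $j_3>0$. These $j_1+j_3$ vertices and the paths between them form a configuration. Therefore
$$\tfrac12(j_1+3j_3)<\tfrac54(j_1+j_3),$$
which gives $j_3<3j_1\le3|u^\top R_G|$.

For (b), a vertex $x$ that is not regular is joined to a cycle by a path, with at most $3w$ heavy components on the path and cycle together. Mark these components, $x$, and the junction of the path with the cycle. Since all links are short, we obtain a $(j,j)$-configuration with $j\le3w+2$. By (4), the expected number of these is bounded. Markov's inequality finishes the proof. $\square$

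### 3.2 Learning the emission matrix from $O(M)$ columns

The learner builds two objects from $V$.

**The sparse basis:** Visit the sets $S\subseteq[T]$ of size at most $w$ in order of increasing size. At each $S$, extend a linearly independent list by vectors of $V$ supported on $S$, until it spans all such vectors. Scale each vector so that its first nonzero entry is $1$. These are the rows $B_i$ of a matrix $B$. A row is *long* if its weight is at least three.

**The classes:** Discard each observation $t$ with $e_t\in V$. Put two remaining observations $s,t$ in the same *class* if $V$ contains a vector with support $\{s,t\}$. This is an equivalence relation, since it says that coordinates $s$ and $t$ are proportional on $V^\perp$. A class of size $j$ is *complete* if it meets the supports of exactly $(K-2)j+2$ long rows.

For $d\le w$, the rows of weight at most $d$ span all vectors of $V$ of weight at most $d$. So no row is a combination of sparser vectors of $V$. By (2), each row either lies in $V_G$ or equals $e_t$ for a peeled $t$.

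For a row $B_i\in V_G$, Lemma 4 gives $u$ with $u^\top R_G=B_i$ and at most $3w$ heavy components in its support. The connected pieces of $F(u)$ contribute vectors with disjoint supports, so only one contribution is nonzero. Keep that piece, and call the resulting $u$ the *lift* of $B_i$. Let $U$ have the lifts as rows, with zero rows for the peeled $e_t$. Then $B$ agrees with $UR_G$ on the core observations. The matrix $U$ is used only in the analysis.

**Definition 4.** A row with lift $u$ is a *spider centered at $a$* if $F(u)$ is a tree consisting of the heavy component $a$ and $d_a$ paths leaving it, and $u$ alternates between $1$ and $-1$ along each path. We call the paths *legs*.

A spider is supported on the ends of its legs. The observations of each leg lie in one bundle.

**Lemma 5.** *W.h.p.:*

*(a) All but at most $\log\log M$ long rows are spiders, and different spiders have different centers.*

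*(b) For each core component $a$ with $d_a\le w$, there is a vector $c^a$ such that $(c^a)^\top B$ is row $a$ of $R_G$, and $(c^a)^\top U$ agrees with $e_a^\top$ on the heavy components.*

*(c) Let $a$ be regular and heavy. If $d_a>w$, column $a$ of $U$ is zero. Otherwise it has a single nonzero entry $\sigma_a=\pm1$, in a row $i(a)$, and $B_{i(a)}$ is a spider centered at $a$.*

*(d) A regular observation is not discarded, and its class is its bundle. This class is complete if and only if all adjacent components have degree at most $w$.*

**Proof:** Let $u$ be the lift of $B_i$, and suppose $F(u)$ contains a regular vertex. Then $F(u)$ is a tree. Its number of leaves is
$$2+\sum_x\max(\deg_{F(u)}x-2,\,0).$$
This number is at most $|B_i|$, and at least $d_a$ for every $a$ in the support of $u$. Some such $a$ has $d_a\ge|B_i|$, because $B_i$ is not a combination of sparser vectors.

So equality holds throughout. All other vertices have degree at most two, and $B_i$ vanishes off the leaves. Thus either $B_i$ is a spider, or it has weight two and its lift contains no heavy component.

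Two spiders with the same center would, up to sign, differ by a combination of light rows of $R_G$. These are spanned by the rows of $B$ of weight at most two, contradicting independence. Long rows that are not spiders are independent vectors supported on non-regular observations. With Lemma 4(b), this proves (a). We have also proved (c), apart from the existence of the nonzero entry.

For (b), row $a$ of $R_G$ equals $(c^a)^\top B$ for some $c^a$. Then $U^\top c^a-e_a$ annihilates $R_G$. By Lemma 4(a), it agrees with some $g\in\Gamma$ on the heavy components. By Lemmas 2 and 4(b), every block has a regular component of degree $w+1$. The vector vanishes at these components, so $g=0$. This proves (b), which also supplies the missing entry in (c).

For (d), let $t$ be regular, and let $y\in V$ have weight at most two with $y_t\ne0$. Restrict $y$ to the core and apply Lemma 4(a). The piece of $F(u')$ containing $t$ is a tree with at most two leaves. It is therefore a path through light components, and its two ends form the support of $y$. Conversely, the alternating sum of the light rows along a path from $t$ to $s$ is $e_t\pm e_s$. So $t$ is kept, and its class is its bundle.

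If this bundle has $j$ observations, regularity implies that it has $j-1$ light neighbors and $Kj-2(j-1)$ distinct heavy neighbors. The long rows meeting it are exactly the spiders centered at its heavy neighbors. By (c), all $(K-2)j+2$ of these are present exactly when no neighbor has degree above $w$. $\square$

#### 3.2.1 Finding the grouping of the components

It remains to find the block and the sign of each spider. Complete classes avoid components of high degree, except possibly at the few non-regular observations. We remove those exceptions by random deletion.

A *trial* starts with the union of the complete classes and drops each observation independently with probability $p$. Let $E$ be the remaining set, and put $D=X_EB_E^+$. Each row $i$ defines a linear form $f_i(c)=c_i$ on the space $\{c:c^\top B_E=0\}$. Group the long rows with $f_i\ne0$ according to their forms up to sign. The trial *passes* if $X_E=DB_E$ and exactly $K$ groups have at least $M/4$ rows. We call these groups *large*.

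After a trial passes, we *orient* each large group. First we flip the signs of rows so that all forms in the group are equal. Then we flip the whole group, if necessary, so that the sum of its entries at one-element classes is nonnegative. The columns of $D$ are flipped with the rows of $B$.

The parameters are chosen in the following order, given a sufficiently small $\varepsilon_0>0$.

1. Take $\eta\le\varepsilon_0$ so that any $\eta M$ components have total degree at most $\varepsilon_0M$.
2. Take $\delta\le\varepsilon_0$ from Lemma 3.
3. Take $w$ so that w.h.p. at most $\delta M/4$ observations lie in bundles adjacent to a component of degree above $w$. This is possible because bundles are finite in the local limit.
4. Put $p=\delta/(4\lambda)$.

We run $M$ trials. By Lemma 5(d) and Chernoff's bound, w.h.p. in every trial the set $Z$ of core observations outside $E$ has size at most $\delta M$.

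Call a heavy component *good* for a trial if it lies outside $A_Z$, has degree at most $w$, and all its core observations are regular. The other heavy components have total degree $O(\varepsilon_0)M$. By Lemma 5(a), the long rows that do not belong to good components have total weight $O(\varepsilon_0)M$. The implied constants do not depend on $w$.

**Lemma 6.** *W.h.p. some trial passes. In every passing trial, the large groups can be numbered so that group $k$ contains $i(a)$ for all good $a$ in block $k$. After orientation, there is a shift $(\Delta_k)$ such that*
$$\sigma_a=1\quad\text{and}\quad D(:,i(a))=\mu_a+\Delta_k$$
*for every good $a$ in block $k$.*

**Proof:** If $c^\top B_E=0$, then $U^\top c\in\mathcal U_Z$. By Lemmas 3 and 5(c), the form $\sigma_af_{i(a)}$ is therefore the same for all good $a$ in a block. Each block has more than $M/4$ good components, and there are fewer than $M/4$ other long rows. So there are $K$ large groups exactly when these $K$ common forms are nonzero and distinct up to sign. In that case, the large groups correspond to the blocks.

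A trial drops all non-regular observations with probability at least $p^{\log\log M}$, so w.h.p. some trial does. By Lemma 5(d), its set $E$ meets no component of degree above $w$. The rows of $X_E$ then lie in the row space of $B_E$, which gives $X_E=DB_E$.

Since $K\ge3$, there is $g\in\Gamma$ whose $K$ values are nonzero and distinct in absolute value. Put $c=\sum_{a:\,d_a\le w}g_ac^a$. Lemma 5(b) gives $c^\top B_E=0$, and $\sigma_ac_{i(a)}=g_a$ for good $a$. So the $K$ forms are nonzero and distinct up to sign, and this trial passes.

Now consider any passing trial. Once the forms in a group are equal, $\sigma_a$ is constant over its good components. The entry of a good spider at a one-element class in its support is $\sigma_a$. By Lemma 2, there are $(\xi q(1-\beta)^K+o(1))M$ one-element bundles. All but $O(\varepsilon_0)M$ of them meet a good component of the given block. The other rows contribute $O(\varepsilon_0)M$ to the sum. For small $\varepsilon_0$, orientation therefore makes $\sigma_a=1$.

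Finally, let $O_G$ consist of the core columns of $O$. Since $X_E=DB_E$, each row of $DU-O_G$ lies in $\mathcal U_Z$. By Lemma 3, each such row agrees outside $A_Z$ with a member of $\Gamma$. For good $a$, column $a$ of $DU$ is $D(:,i(a))$. This gives the shift. $\square$

#### 3.2.2 Summary of emission matrix learning

> **Algorithm 1: Partial recovery**
>
> **Input:** The data $X$ and the parameters $w,p$.
> **Output:** Lists $\mathcal L_1,\dots,\mathcal L_K$ of vectors.
>
> - Compute $V$, the sparse basis $B$, and the classes.
> - Run up to $M$ trials. Take the first that passes, and orient its large groups.
> - For each row $i$ in large group $k$, put $D(:,i)$ in $\mathcal L_k$.
> - For each two-element class $\{s,t\}$ with $s<t$, let $I$ be the set of long rows with $B_{is}-B_{it}=1$. If $I$ consists of one row from each large group except group $k$, put $x_s-\sum_{i\in I}D(:,i)$ in $\mathcal L_k$.

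**Theorem 2.** *Let $\lambda>\lambda_K$ and $\varepsilon>0$. There are constants $w,p$ for which Algorithm 1 runs in polynomial time and w.h.p. has the following property for every nondegenerate $O$. After a permutation of the lists and a shift, each $\mathcal L_k$ contains at least $(\rho(\lambda)-\varepsilon)M$ columns of $O^k$ and at most $\varepsilon M$ other vectors.*

**Proof:** The algorithm solves $O(T^w)$ linear algebra problems of polynomial size. By Lemma 6, the third step recovers all but $O(\varepsilon_0)M$ heavy components, and adds $O(\varepsilon_0)M$ other vectors.

All but $O(\varepsilon_0)M$ two-element classes are regular bundles whose heavy neighbors are good. Likewise, all but $O(\varepsilon_0)M$ isolated light components belong to such a bundle.

Let $\{s,t\}$ be such a bundle, with its light component $b$ in block $k$. For a heavy neighbor of $s$, the leg of its spider ends either at $s$ with value $1$ or at $t$ with value $-1$. In both cases $B_{is}-B_{it}=1$. For a heavy neighbor of $t$, the difference is $-1$. So $I$ picks out the heavy components of $s$, and the last step adds
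$$\mu_b-\sum_{j\ne k}\Delta_j=\mu_b+\Delta_k.$$

Each block has $(\rho(\lambda)+o(1))M$ heavy or isolated components. Taking $\varepsilon_0$ small proves the theorem. $\square$

By Theorem 1, both the threshold $\lambda_K$ and the fraction $\rho(\lambda)$ are sharp.

### 3.3 Completing the emission matrix

Fix a small $\varepsilon=\varepsilon(K)>0$ and a constant $\lambda$ with $\rho(\lambda)>1-\varepsilon$.

> **Algorithm 2: Complete recovery**
>
> **Input:** The data $X$.
> **Output:** The emission matrix and the assignment matrix.
>
> - Run Algorithm 1 on the first $\lfloor\lambda M\rfloor$ observations.
> - Take the next $\lfloor\frac1{10}M\log M\rfloor$ observations. Simultaneously for all lists, keep $z\in\mathcal L_k$ only if at least $\frac1{20}\log M$ of them satisfy $x_t-z\in\sum_{j\ne k}\mathcal L_j$.
> - Make two passes over all $k$ and all pairs $s,t\in[T]$. Whenever
> $$x_s-\sum_{j\ne k}y_j=x_t-\sum_{j\ne k}y'_j$$
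> with distinct $y_j,y'_j\in\mathcal L_j$ for every $j\ne k$, add the common value to $\mathcal L_k$.
> - Output the lists, and label each observation by searching their sums.

**Theorem 3.** *Let $O$ be nondegenerate. W.h.p., for every $T\ge\tau$, Algorithm 2 runs in polynomial time and recovers $O$ and $R$ exactly, up to a shift and permutations. For every $T<\tau$, the data do not determine $O$.*

**Proof:** The last claim is Theorem 1(c). For the first, condition on a successful run of Algorithm 1, and absorb its shift and permutation into $O$. Each list then has at least $(1-2\varepsilon)M$ true columns and at most $\varepsilon M$ false vectors.

*The second step removes all false vectors.* A fresh observation counts toward a given true column with probability at least $(1-2\varepsilon)^{K-1}/M\ge0.9/M$. So w.h.p. only $o(M)$ true columns are lost.

Fix a false $z\in\mathcal L_k$. We count the tuples from the other lists whose sum with $z$ is a column of $X^c$. At most $K\varepsilon(2M)^{K-1}$ tuples contain a false vector. A successful tuple of true columns $\mu_{b_j}$ gives
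$$z=O\zeta,\qquad \zeta=e_{a_k}+\sum_{j\ne k}(e_{a_j}-e_{b_j})$$
for some combination $(a_j)$. By nondegeneracy, $\zeta$ is the same for all such tuples. Since $z$ is false, some $a_j\ne b_j$, and then $\zeta$ determines that $b_j$. So there are at most $M^{K-2}$ such tuples.

The $M^K$ columns of $X^c$ are distinct. Hence an observation counts toward $z$ with probability at most $C_K\varepsilon/M$, where $C_K$ depends only on $K$. The probability that $z$ is kept is at most $(2eC_K\varepsilon)^{(\log M)/20}\le M^{-2}$. W.h.p. the lists now contain only true columns, at least $(1-3\varepsilon)M$ each. Call these components *known*.

*The third step adds only true columns.* Suppose $y_j=\mu_{b_j}$ and $y'_j=\mu_{b'_j}$. Nondegeneracy gives
$$R(:,s)-R(:,t)=\sum_{j\ne k}(e_{b_j}-e_{b'_j}).$$
Since $b_j\ne b'_j$, observation $s$ uses every $b_j$. So the added vector is its remaining column.

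*The third step adds every missing column.* Consider the observations after the first two batches and up to time $M\log M$. There are at least $0.89M\log M$ of them. Call one *useful* for an unknown component $a$ if it uses $a$ and its other components are known. This has probability at least $0.95/M$. Call an unknown component *late* if it has at most two useful observations.

No observation is useful for two components. Binomial tail bounds therefore show that a given component is late with probability at most $M^{-0.8}$, and two given components are both late with probability at most $M^{-1.6}$. These bounds hold conditionally on the first two steps and on any two further observations. Among the first $2M\log M$ observations, we obtain the following expected counts:

- $O(M^{-0.6}\log M)$ observations that use two late components;
- $O(M^{-0.8}\log^2M)$ pairs that share a late component and another component;
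- $O(M^{-1}\log^3M)$ triples in which one observation shares at least two components with each of the others.

W.h.p. none of these occurs, and $M\log M\le\tau\le2M\log M$.

An unknown component that is not late has three useful observations. Two of them share no other component, so it is added in the first pass. A late component has two observations by time $\tau$. They share no other component, and none of their other components is late. It is therefore added by the end of the second pass.

The labels are unique because the sums are distinct. All searches take polynomial time for fixed $K$. $\square$

### 3.4 Markov dynamics and scalar observations

**Corollary 1.** *Consider a noise-free factorial HMM with nondegenerate $O$. Suppose that each chain, from any state, is within total variation distance $M^{-2}$ of uniform after $t_{\rm mix}$ steps. Then w.h.p. $O$ and all hidden states are recovered in polynomial time, up to a shift and permutations, from $O(t_{\rm mix}M\log M)$ consecutive observations.*

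**Proof:** Take $\lceil2M\log M\rceil$ observations at intervals of $t_{\rm mix}$. They can be coupled with independent uniform ones, with failure probability $O(\log M/M)$. Apply Theorem 3, and label the other observations by search. $\square$

Nondegeneracy requires $L\ge K(M-1)$. Precision can take the place of dimension, by the lattice argument used in [11].

**Corollary 2.** *Let $L=1$, and let the entries of $O$ be independent and uniform in $[2^b]$, where $b\ge M^3$. Then w.h.p. $O$ and $R$ are recovered, up to a shift and permutations, from the first $\tau$ observations in time polynomial in $M$ and $b$.*

**Proof:** Condition on $R$, with $T=\tau\le2M\log M$. By Cramer's rule and Hadamard's inequality, $\ker R$ has a basis of integer vectors of norm at most $H=\sqrt T\,K^{T/2}$. An LLL-reduced basis of $\{v\in\mathbb Z^T:Xv=0\}$ therefore contains at least $\dim\ker R$ vectors of norm at most $2^{T/2}H$ [19, Proposition 1.12].

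There are $2^{O(T^2)}$ integer vectors this short. Each one outside $\ker R$ satisfies $Xv=0$ with probability at most $2^{-b}$. So w.h.p. the short basis vectors span exactly $\ker R$, and we obtain $V$.

Run Algorithm 2 on a matrix whose rows form a basis of $V$. The algorithm uses its input only to compute row spaces, form linear combinations of observations, and test equalities. It therefore makes the same decisions as on the input $R$, which is the case $O=I$. By Theorem 3, it finds the assignments.

Success for $O=I$ also shows that every within-block difference $e_a-e_{a'}$ lies in the range of $R$. Solving $X=OR$ therefore gives $O$ up to a shift. $\square$

## 4 Conclusions and Discussion

For uniformly drawn combinations and fixed $K\ge3$, the question raised in [1] has a sharp answer. A positive fraction of the model becomes learnable at $\lambda_KM$ observations, the determined fraction then follows $\rho(\lambda)$, and the whole model becomes learnable at time $\tau$. Polynomial-time algorithms reach both thresholds. The lack of labels does not delay the start of learning.

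The results concern exact means, like the extraction step in [1]. We do not prove stability at a fixed noise level, and we do not treat unequal state probabilities or growing $K$. The running-time exponent in Theorem 2 depends on $K$, $\lambda$ and $\varepsilon$, and may be large. It would be valuable to know how much noise can be tolerated near the two thresholds.
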